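\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf A short proof of a comparison theorem for Bernoulli processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bednorz's theorem comparing the expected suprema of two canonical Bernoulli processes when the truncated increments of one dominate those of the other. Our bound contains a Euclidean diameter term. The 2016 formulation is false without this term, and the term is absorbed under the hypothesis later published by Bednorz and Martynek. The proof builds on the Cauchy noise method of Liu and Zadik, but replaces their information--estimation inequality by a two-scale estimate that follows from Jensen's inequality. Neither the Bernoulli theorem nor the majorizing measure theorem is used.
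\end{abstract}

\section{Introduction}

Let $\va_1,\va_2,\ldots$ be independent symmetric signs. For a nonempty set $T\subset\ell^2$ we write
$$
X_t=\sum_{i\gs1}t_i\va_i,\qquad b(T)=\E\sup_{t\in T}X_t,\qquad \Delta(T)=\sup_{s,t\in T}\|t-s\|_2 .
$$
If $T$ is infinite, $b(T)$ means the supremum of $b$ over its finite subsets. The letter $K$ denotes a universal constant whose value may change. We are interested in maps $f:T\to\ell^2$ that increase $b(T)$ by at most a constant factor.

For Gaussian variables in place of signs, every Lipschitz map has this property, by the Sudakov--Fernique inequality. For signs, Talagrand's contraction principle \cite[Theorem 4.12]{LT} covers maps that contract each coordinate separately. Bednorz \cite{Bed} proposed a more flexible condition: for some $C\gs1$ and all $s,t\in T$, $p\gs1$, $r>0$,
\begin{equation}\label{trunc}
\Big\|\sum_{i\gs1}(|f(t)_i-f(s)_i|\wedge r)\va_i\Big\|_p
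\ls C\Big(rp+\Big\|\sum_{i\gs1}(|t_i-s_i|\wedge r)\va_i\Big\|_p\Big).
\end{equation}
The main result of \cite{Bed}, Theorem 4, asserts that $b(f(T))$ is then at most a constant multiple of $b(T)$. (The conclusion is missing from the statement there, and appears at the end of the proof.)

This assertion needs one correction. If $T=\{0,e_1\}$ and $f(t)=Nt$ with $N>0$, the left side of \eqref{trunc} is at most $r$. So \eqref{trunc} holds with $C=1$, while $b(f(T))=Nb(T)$. What is lacking is a bound on $\Delta(f(T))$, which the argument of \cite{Bed} uses but \eqref{trunc} does not supply. Such a bound is necessary: since $b(\{s,t\})=\frac12\E|X_t-X_s|$, Khintchine's inequality gives
\begin{equation}\label{diam}
\Delta(S)\ls4b(S)\quad\text{for every nonempty }S\subset\ell^2 .
\end{equation}
The theorem below shows that the diameter is the only obstruction. Put
$$
\varphi_r(x)=\sum_{i\gs1}\min\{x_i^2/r^2,1\}.
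$$

\begin{theo}\label{main}
Let $A,B\gs1$ and let $f:T\to\ell^2$ satisfy
\begin{equation}\label{hyp}
\varphi_r(f(t)-f(s))\ls A\varphi_r(t-s)+B\quad\text{for all }s,t\in T,\ r>0.
\end{equation}
Then
$$
b(f(T))\ls K\big(A\,b(T)+B\,\Delta(f(T))\big).
$$
In particular, \eqref{trunc} implies $b(f(T))\ls KC^2\big(b(T)+\Delta(f(T))\big)$.
\end{theo}

The last statement follows because \eqref{trunc} for the single value $p=2$ gives \eqref{hyp} with $A=2C^2$ and $B=8C^2$. Part (ii) of the next corollary is the version published by Bednorz and Martynek \cite[Theorem 3]{BM1}.

\begin{coro}\label{cor}
Let $C\gs1$ and $f:T\to\ell^2$.
\begin{enumerate}
\item[(i)] If $f$ satisfies \eqref{trunc} and is $C$-Lipschitz for $\|\cdot\|_2$, then $b(f(T))\ls KC^3b(T)$.
\item[(ii)] If for all $s,t\in T$ and all integers $p\gs0$
$$
\inf_{|I|\ls Cp}\sum_{i\notin I}|f(t)_i-f(s)_i|^2\ls C^2\inf_{|I|\ls p}\sum_{i\notin I}|t_i-s_i|^2,
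$$
then $b(f(T))\ls KC^2b(T)$.
\end{enumerate}
\end{coro}

\begin{proof}
In both cases $f$ is $C$-Lipschitz (take $p=0$ in (ii)), so $\Delta(f(T))\ls4Cb(T)$ by \eqref{diam}. Theorem \ref{main} now gives (i). For (ii), the formula $\varphi_r(x)=\min_I(|I|+r^{-2}\sum_{i\notin I}x_i^2)$ shows that \eqref{hyp} holds with $A=C^2$ and $B=1$.
\end{proof}

The proofs in \cite{Bed,BM1} transport by $f$ the partitions that Bednorz and Lata{\l}a \cite{BL} built to prove the Bernoulli theorem, so they depend on that whole construction. The construction was recently shortened in \cite{BMM2}, which retains the coordinate-removal principle and the partition criterion of \cite{BL}.

The simplest earlier route known to us, and the closest to ours, is that of Liu and Zadik \cite{LZ}. (They also mention an independent proof of the Bernoulli theorem from OpenAI, which we have not seen.) They characterize $b(T)$ by a rate--distortion integral built from $\varphi_r$, from which comparisons of the above kind can be read off. Their argument has three parts.
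\begin{enumerate}
\item They show that $b(T)$ controls the error in recovering a point of $T$ perturbed by Cauchy noise. We keep this part, and prove it as Lemma \ref{noise}.
\item They pass from this error to the rate--distortion integral. This rests on an information--estimation inequality for Cauchy noise, proved in a six-page appendix using the harmonicity of the Cauchy density.
\item They bound $b(T)$ by the integral through a multiscale decomposition.
\end{enumerate}

Our contribution is to remove the information--estimation inequality. The first part naturally controls the loss $\log(1+x^2)$, which in \cite{LZ} is at once weakened to $\min\{x^2,1\}$. We keep the logarithm, because the same function, at a larger scale, bounds the relative entropy between two translates of the Cauchy law. This gives the two-scale inequality \eqref{two} below, whose larger-scale term is absorbed on integration. For the third part we use chaining with truncated increments, as in Hu, Wang and Wu \cite{HWW} and in \cite[Section 5]{BMM1}. We apply it directly to the signs, so no Gaussian or exponential process appears.

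Section 2 contains the entire proof. In Section 3 we return to the question of Oleszkiewicz that motivated \cite{Bed}.

\section{Proof of the main result}

Together with $\varphi_r$ we use
$$
\psi_r(x)=\sum_{i\gs1}\log(1+x_i^2/r^2).
$$
Both quantities are nonincreasing in $r$, and $\varphi_r\ls2\psi_r$. The functions $\min\{u,1\}$ and $\log(1+u)$ are concave, nondecreasing and vanish at $0$. Hence
\begin{equation}\label{tri}
\varphi_r(x-y)\ls2\varphi_r(x)+2\varphi_r(y),\qquad
\psi_r(x-y)\ls2\psi_r(x)+2\psi_r(y).
\end{equation}
Let $Z=(Z_1,\ldots,Z_d)$ have independent coordinates with the Cauchy density $1/(\pi(1+z^2))$. The first lemma and its proof are due to Liu and Zadik \cite[Lemma 3.3 and (30)]{LZ}.

\begin{lema}\label{noise}
For every finite $T\subset\R^d$ there is a Borel map $v:\R^d\to\R^d$ such that
$$
\int_0^\infty\E\,\psi_r\big(t-v(t+rZ)\big)\,dr\ls2\pi\,b(T)\quad\text{for all }t\in T.
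$$
\end{lema}

\begin{proof}
The function $h(y)=\min_{s\in\conv T}\|y-s\|_1$ is convex, is $1$-Lipschitz in each coordinate, and tends to infinity at infinity. Let $v_i(y)$ be the smallest minimizer of $x\mapsto h(y_1,\ldots,y_{i-1},x,y_{i+1},\ldots,y_d)$. It does not depend on $y_i$. It is Borel, since $v_i(y)\ls x$ exactly when the right derivative at $x$ is nonnegative.

Fix $t\in T$ and consider the random Lipschitz function
$$
g(r)=r\|Z\|_1-h(t+rZ)=\max_{s\in\conv T}\sum_{i=1}^d\big(|rZ_i|-|rZ_i+t_i-s_i|\big).
$$
We have $g(0)=0$. Once $r\min_i|Z_i|\gs\Delta(T)$, we have $g(r)=\max_{s\in T}\sum_i\sgn(Z_i)(s_i-t_i)$. Therefore $\E\int_0^\infty g'(r)\,dr=b(T)$. As $h$ is differentiable almost everywhere and $t+rZ$ has a density, for almost all $(r,Z)$
$$
g'(r)=\sum_{i=1}^d\big(|Z_i|-Z_i\,\partial_ih(t+rZ)\big).
$$
Every term is nonnegative. Put $a_i=(v_i(t+rZ)-t_i)/r$, which is independent of $Z_i$. If $Z_i$ lies strictly between $0$ and $a_i$, convexity gives $Z_i\,\partial_ih(t+rZ)\ls0$, so the $i$th term is at least $|Z_i|$. Thus
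$$
\E g'(r)\gs\sum_{i=1}^d\E\int_0^{|a_i|}\frac{z\,dz}{\pi(1+z^2)}
=\frac1{2\pi}\,\E\,\psi_r\big(t-v(t+rZ)\big).
$$
Integrate in $r$ and use Tonelli's theorem.
\end{proof}

For a probability measure $\mu$ on a finite set $T\subset\ell^2$ define
$$
M_r(t)=\sum_{s\in T}\mu(s)e^{-\psi_r(t-s)},\qquad
\Phi(r)=-\sum_{t\in T}\mu(t)\log M_r(t).
$$
One may think of $M_r(t)$ as the measure of a smoothed ball around $t$. The function $\Phi$ is nonnegative and nonincreasing. It is a variant of the rate--distortion functions of \cite{LZ,HWW,BMM1}.

\begin{lema}\label{scale}
For every finite $T\subset\ell^2$ and every probability measure $\mu$ on $T$,
$$
\int_0^\infty\Phi(r)\,dr\ls86\,b(T).
$$
\end{lema}

\begin{proof}
Projecting onto the first $d$ coordinates does not increase $b(T)$, and the functions $\Phi$ of the projected measures increase to $\Phi$ as $d\to\infty$. So we may assume that $T\subset\R^d$. Then $\Phi$ is integrable, since $\Phi(r)\ls\sum_{s,t}\mu(s)\mu(t)\psi_r(t-s)$ by Jensen's inequality and $\int_0^\infty\psi_r(x)\,dr=\pi\|x\|_1$.

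Let $\tau$ have law $\mu$ and be independent of $Z$, and let $v$ be the map of Lemma \ref{noise}. We claim that for every $r>0$
\begin{equation}\label{two}
\Phi(r)\ls\Phi(\sqrt2\,r)+4\,\E\,\psi_r\big(\tau-v(\tau+rZ)\big).
\end{equation}
Integrating \eqref{two} gives $(1-2^{-1/2})\int_0^\infty\Phi(r)\,dr\ls8\pi b(T)$, which proves the lemma.

To prove \eqref{two}, let $Y=\tau+rZ$, let $\rho$ be the density of $rZ$, and put
$$
L(s)=\frac{\rho(Y-s)}{\sum_{u\in T}\mu(u)\rho(Y-u)},\qquad s\in T.
$$
The variables $\log L(s)$ are bounded, because the ratio of two translates of $\rho$ is bounded. Given $Y$, the point $\tau$ has law $L(s)\mu(s)$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $Y$. Then $(\tau',Y)$ has the same law as $(\tau,Y)$, and
$$
M_r(\tau)=\E\big[e^{-\psi_r(\tau-\tau')}/L(\tau')\,\big|\,\tau,Y\big].
$$
Jensen's inequality, followed by \eqref{tri} for $\tau-v(Y)$ and $\tau'-v(Y)$, yields
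$$
\Phi(r)\ls\E\log L(\tau')+\E\,\psi_r(\tau-\tau')
\ls\E\log L(\tau)+4\,\E\,\psi_r(\tau-v(Y)).
$$
It remains to show that $\E\log L(\tau)\ls\Phi(\sqrt2\,r)$. Write
$$
\log L(\tau)=-\log\sum_{s\in T}\mu(s)e^{-W_s},\qquad
W_s=\sum_{i=1}^d\log\frac{1+(Z_i+(\tau_i-s_i)/r)^2}{1+Z_i^2}.
$$
By symmetry and $\E(1+Z_i^2)^{-1}=\frac12$, for every real $a$ we have
$$
\E\log\frac{1+(Z_i+a)^2}{1+Z_i^2}\ls\log\E\,\frac{1+(Z_i+a)^2}{1+Z_i^2}=\log\Big(1+\frac{a^2}2\Big).
$$
Hence $\E[W_s\,|\,\tau]\ls\psi_{\sqrt2r}(\tau-s)$. The function $(w_s)_{s\in T}\mapsto-\log\sum_s\mu(s)e^{-w_s}$ is concave, and nondecreasing in each variable. So Jensen's inequality gives $\E[\log L(\tau)\,|\,\tau]\ls-\log M_{\sqrt2r}(\tau)$, and \eqref{two} follows.
\end{proof}

Both halves of the proof of \eqref{two} use familiar devices. Resampling $\tau$ given $Y$ appears in \cite[Section 4]{LZ}, and the bound on the mutual information $\E\log L(\tau)$ by pairwise relative entropies is found in Haussler and Opper \cite{HO}. What matters here is that, with the loss $\psi_r$, the two halves involve the same function $\Phi$.

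\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $T$ is finite. We may also assume that $f(T)\subset\R^m$: keeping the first $m$ coordinates of $f$ preserves \eqref{hyp} and does not increase the diameter, and we can let $m\to\infty$ at the end. Let $\Delta=\Delta(f(T))$, which we may take positive, and let $r_k=2^{-k}\Delta$. Put $\va=(\va_1,\ldots,\va_m)$, choose $\tau=\tau(\va)\in T$ maximizing $\langle\va,f(t)\rangle$, and let $\mu$ be the law of $\tau$.

\medskip\noindent\emph{Approximations of $\tau$.}
Set $w_0=1$ and $w_k(t,s)=e^{-\psi_{r_k}(t-s)}/M_{r_k}(t)$ for $k\gs1$. Given $\va$, draw independent points $\tau_0,\tau_1,\ldots$ of $T$, where $\tau_k$ has law $w_k(\tau,s)\mu(s)$. Define
$$
u_k=f(\tau)-f(\tau_k),\qquad H_k=\E\log w_k(\tau,\tau_k),\qquad c_k=H_k+\E\,\varphi_{r_k}(u_k).
$$
Each $H_k$ is an average of relative entropies, so $H_k\gs0$. Since $\|u_0\|_2\ls r_0$, we have $c_0\ls1$. For $k\gs1$ the definition of $w_k$ gives $H_k+\E\,\psi_{r_k}(\tau-\tau_k)=\Phi(r_k)$. Hence \eqref{hyp} and $\varphi_r\ls2\psi_r$ give $c_k\ls2A\Phi(r_k)+B$. As $r_k\Phi(r_k)\ls2\int_{r_{k+1}}^{r_k}\Phi(r)\,dr$, Lemma \ref{scale} implies
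\begin{equation}\label{sum}
\sum_{k\gs0}r_kc_k\ls344A\,b(T)+2B\Delta .
\end{equation}
The point $\tau_0$ is independent of $\va$, so $b(f(T))=\E\langle\va,u_0\rangle$. For $k\gs1$ let $D_k$ be the vector
$$
u_{k-1}-u_k=f(\tau_k)-f(\tau_{k-1})
$$
with each coordinate replaced by the nearest point of $[-3r_k,3r_k]$. We split $u_0$ into the uniformly convergent series $\sum_{k\gs1}D_k$ and a remainder.

\medskip\noindent\emph{The remainder.}
We claim that
\begin{equation}\label{rest}
\Big\|u_0-\sum_{k\gs1}D_k\Big\|_1\ls8\sum_{k\gs1}r_k\varphi_{r_k}(u_k).
\end{equation}
Fix a coordinate $i$, and let $n$ be the first index with $|u_{n,i}|>r_n$, so that $1\ls n\ls\infty$. For $1\ls k<n$ no truncation occurs, that is, $D_{k,i}=u_{k-1,i}-u_{k,i}$. If $n=\infty$, the $i$th coordinate on the left vanishes. Otherwise its absolute value is
$$
\Big|u_{n-1,i}-\sum_{k\gs n}D_{k,i}\Big|\ls r_{n-1}+3\sum_{k\gs n}r_k=8r_n,
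$$
while $i$ contributes $1$ to $\varphi_{r_n}(u_n)$. Summing over $i$ proves \eqref{rest}.

\medskip\noindent\emph{The increments.}
Fix $k\gs1$. The vector $\xi=D_k/(3r_k)$ is a deterministic function $\xi(\tau_{k-1},\tau_k)$ of two points. From the conditional law of these points given $\va$, and from $\cosh a\ls e^{a^2/2}$, we get
$$
\E\,\frac{e^{\langle\va,\xi\rangle-\|\xi\|_2^2/2}}{w_{k-1}(\tau,\tau_{k-1})\,w_k(\tau,\tau_k)}
=\sum_{s,s'\in T}\mu(s)\mu(s')\,\E\,e^{\langle\va,\xi(s,s')\rangle-\|\xi(s,s')\|_2^2/2}\ls1 .
$$
By Jensen's inequality, $\E\langle\va,\xi\rangle\ls H_{k-1}+H_k+\frac12\E\|\xi\|_2^2$. Moreover, by \eqref{tri} and $3r_k\gs r_{k-1}$,
$$
\tfrac12\|\xi\|_2^2=\tfrac12\varphi_{3r_k}(u_{k-1}-u_k)\ls\varphi_{r_{k-1}}(u_{k-1})+\varphi_{r_k}(u_k).
$$
Thus $\E\langle\va,D_k\rangle\ls3r_k(c_{k-1}+c_k)$. Together with \eqref{rest} and $|\va_i|=1$, this gives
$$
b(f(T))\ls8\sum_{k\gs1}r_kc_k+3\sum_{k\gs1}r_k(c_{k-1}+c_k)\ls13\sum_{k\gs0}r_kc_k,
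$$
and the theorem follows from \eqref{sum}.
\end{proof}

\section{The Oleszkiewicz problem}

Let $\sum_ix_i\va_i$ and $\sum_iy_i\va_i$ be almost surely convergent series in a real Banach space $F$. Oleszkiewicz asked whether domination of the tails of all linear functionals forces domination of the expected norms. The partial answer drawn in \cite{Bed} from the comparison theorem takes the following form, once the assumption that controls the diameter is included.

\begin{coro}
Let $C\gs1$. Assume that for all $x^*\in F^*$ and $p\gs1$ we have $\sum_ix^*(x_i)^2\ls C^2\sum_ix^*(y_i)^2$ and
$$
\Big\|\sum_{i\gs1}(|x^*(x_i)|\wedge1)\va_i\Big\|_p\ls C\Big(p+\Big\|\sum_{i\gs1}(|x^*(y_i)|\wedge1)\va_i\Big\|_p\Big).
$$
Then $\E\|\sum_ix_i\va_i\|\ls KC^3\,\E\|\sum_iy_i\va_i\|$.
\end{coro}

\begin{proof}
We may assume that $F$ is separable. Let $T=\{(x^*(y_i))_{i\gs1}:\|x^*\|\ls1\}$, and let $f$ send $(x^*(y_i))_{i\gs1}$ to $(x^*(x_i))_{i\gs1}$. By the first assumption, $f$ is well defined and $C$-Lipschitz. The second, applied to $(x^*-y^*)/r$, gives \eqref{trunc}. The two expected norms are $b(f(T))$ and $b(T)$, so Corollary \ref{cor}(i) applies.
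\end{proof}

Bednorz and Martynek \cite{BM2} have recently answered Oleszkiewicz's question in full, using a convex comparison theorem of Zhao. They show that for a \emph{linear} map on a subspace of $\ell^2$ it is enough to compare moments, with no truncation. The same was conjectured for arbitrary maps in \cite{Bed} and in \cite[Conjecture 2]{BM1}. We end with an example, independent of Section 2, which shows that for nonlinear maps the truncation cannot be dropped.

\begin{prop}
For every integer $N\gs1$ there are a finite $T\subset\ell^2$ and a map $f:T\to\ell^2$ such that $b(T)\ls2$, $b(f(T))=N$ and
$$
\|X_{f(t)}-X_{f(s)}\|_p\ls K\|X_t-X_s\|_p\quad\text{for all }s,t\in T,\ p\gs1.
$$
\end{prop}

\begin{proof}
Let $n_1=1$, $n_{k+1}=N^3n_k^2$ and $m=N^4n_N^2$. The set $S=\prod_{k=1}^N\{-1/n_k,1/n_k\}^{n_k}$ has $b(S)=N$. Let $R$ be the linear map that repeats each coordinate $m$ times and divides by $N\sqrt m$. Then $b(RS)\ls1$, because $\E|\va_1+\cdots+\va_m|\ls\sqrt m$. Take distinct basis vectors $e_x$, $x\in S$, on unused coordinates. Put $T=\{Rx+e_x:x\in S\}$ and $f(Rx+e_x)=x$. Clearly $b(T)\ls2$.

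Let $x\ne y$ in $S$, let $w=R(x-y)$, and let $k$ be the first block in which $x$ and $y$ differ. Then $\|w\|_2\gs2/(Nn_k)$. The $k$th block of $x-y$ has $\ell^1$ norm at most $2$. The later blocks together have $\ell^2$ norm at most $2\sqrt{N/n_{k+1}}\ls\|w\|_2$. Also $\|x-y\|_1\ls2N\ls\sqrt m\,\|w\|_2$. With Khintchine's inequality, these bounds give
$$
\|X_x-X_y\|_p\ls2+\sqrt{p\wedge m}\,\|w\|_2 .
$$
On the other hand, $\|X_{w+e_x-e_y}\|_p\gs\max\{1,\|X_w\|_p\}$ by Jensen's inequality. Let $q=\lfloor p\wedge m\rfloor$, and let $(w_i^*)$ be the nonincreasing rearrangement of $(|w_i|)$. Then
$$
K\|X_w\|_q\gs\sum_{i\ls q}w_i^*+\sqrt q\Big(\sum_{i>q}(w_i^*)^2\Big)^{1/2}
\gs\frac{\sqrt q}{\|w\|_2}\sum_{i\gs1}(w_i^*)^2=\sqrt q\,\|w\|_2 .
$$
The first inequality is Hitczenko's moment estimate \cite{Hit}, valid for all $w\in\ell^2$ and all integers $q\gs1$. The second uses $\|w\|_\infty\ls\|w\|_2/\sqrt m$. Since $(p\wedge m)/2\ls q\ls p$, the proposition follows.
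\end{proof}

\end{document}
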